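# Nash angular equilibria in norm cones: two-sided criteria, sharp bounds in $L_p$, and a characterization of elliptic cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger proved that a proper critical pair of an elliptic cone is a Nash angular equilibrium exactly when its eigenvalue $\mu$ satisfies $\mu\le 1+2\mu_{\min}$. We extend their theorem to the epigraph of an arbitrary norm on $\mathbb R^n$. A sufficient condition is expressed through a modulus of convexity, and a necessary one through a modulus of smoothness. Both reduce to $\mu\le1+2\mu_{\min}$ for elliptic cones. For the class of norms whose two-dimensional subspaces embed isometrically in $L_p$, the necessary condition is best possible for every $p\in[1,\infty]$ and every acute angle, and it yields the exact Nash threshold of the class. The coefficient in the sufficient condition is also optimal for this class. Finally, if either implication of the elliptic criterion holds for a norm after every invertible linear change of variables, then the cone is elliptic.

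**Mathematical subject classification:** 52A40, 46B20, 90C26.

**Key words:** convex cones, critical angle, Nash angular equilibria, elliptic cones, norm cones, uniform convexity, uniform smoothness.

## 1 Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the standard inner product and norm of $\mathbb R^d$, and $\Sigma_d$ for its unit sphere. The dual of a closed convex cone $K$ is $K^+=\{z:\langle z,w\rangle\ge0\ \ \forall w\in K\}$. The angle between unit vectors is $\theta(u,v)=\arccos\langle u,v\rangle$. Our terminology comes from [8, 9].

**Definition 1.** *Let $u,v$ be unit vectors in a closed convex cone $K\subset\mathbb R^d$, and let $\lambda=\langle u,v\rangle$. The pair $(u,v)$ is*

i) *antipodal if $\theta(u,v)$ equals $\theta_{\max}(K)$, the largest angle between unit vectors of $K$;*

ii) *a Nash angular equilibrium if $\langle u,w\rangle\ge\lambda$ and $\langle v,w\rangle\ge\lambda$ for all $w\in K\cap\Sigma_d$;*

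iii) *critical if $v-\lambda u$ and $u-\lambda v$ lie in $K^+$, and proper critical if moreover $|\lambda|<1$.*

Antipodality implies the Nash property, which implies criticality. Criticality is a first order condition, whereas the Nash property involves global optimization over $K\cap\Sigma_d$. One would therefore like to recognize equilibria among critical pairs by the size of their angle. A related quantity is the *Nash threshold coefficient* $\beta_K$, the infimum of $\|u-v\|/\operatorname{diam}(K\cap\Sigma_d)$ over all Nash angular equilibria of $K$.

Iusem and Seeger solved the recognition problem for the elliptic cone $\{(y,r):\sqrt{y^TAy}\le r\}$, where $A$ is positive definite. Each proper critical angle $\theta$ of this cone satisfies $\cot^2(\theta/2)=\mu$ for an eigenvalue $\mu$ of $A$. By [8, Theorem 3], the corresponding pair is a Nash angular equilibrium if and only if

$$\mu\le 1+2\mu_{\min},\tag{1}$$

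where $\mu_{\min}$ is the least eigenvalue. As a consequence, the infimum of $\beta_K$ over elliptic cones is $\sqrt2/2$. Over all cones in dimension at least three it is $\sqrt3/3$, see [9].

The theory has since been developed for epigraphical cones [12], for pairs of cones [13], and for cones in which criticality and antipodality coincide [14]. Nash pairs of polyhedral cones appear in the study of cone-constrained singular values [3]. We are not aware of an extension of (1) to general norms, or of an investigation of whether (1) is peculiar to elliptic cones.

This paper addresses both questions. Section 2 proves a two-sided criterion for the epigraph of any norm (Theorem 1), which contains [8, Theorem 3]. Section 3 examines its sharpness for norms coming from $L_p$ spaces and Schatten classes (Theorem 2), and finds exact thresholds between $\sqrt3/3$ and $\sqrt2/2$. Section 4 shows that, for every norm not induced by an inner product, each half of (1) fails after a suitable linear change of variables (Theorem 3).

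## 2 Angular analysis of norm cones

From now on $d=n+1$ with $n\ge2$. To a norm $N$ on $\mathbb R^n$, with closed unit ball $B_N$, we associate

$$\mathcal E(N)=\{(y,r)\in\mathbb R^{n+1}:N(y)\le r\},\qquad \mu_{\min}(N)=\min_{\|y\|=1}N(y)^2 .$$

We call $N$ *quadratic* if $N(y)=\sqrt{y^TAy}$ for a positive definite $A$. In that case $\mathcal E(N)$ is elliptic and $\mu_{\min}(N)$ is the least eigenvalue of $A$.

The *level* of a pair with angle $\theta\in(0,\pi)$ is $\mu=\cot^2(\theta/2)$. A pair of level $\mu$ satisfies $\|u-v\|=2/\sqrt{\mu+1}$, and its angle is acute exactly when $\mu>1$.

### 2.1 Antipodal and critical pairs in $\mathcal E(N)$

The first lemma is preparatory and no novelty is claimed for it. Its elliptic case is in [8, Theorems 1 and 2], and angular spectra of epigraphical cones are studied in [12].

**Lemma 1.** *The proper critical pairs of $\mathcal E(N)$ are the pairs*

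$$u=\frac{(x,1)}{\sqrt{1+\|x\|^2}},\qquad v=\frac{(-x,1)}{\sqrt{1+\|x\|^2}},\tag{2}$$

*where*

$$N(x)=1,\qquad \langle x,y\rangle\le\|x\|^2N(y)\quad\forall y\in\mathbb R^n.\tag{3}$$

*The level of such a pair is $\|x\|^{-2}$. Antipodal pairs have level $\mu_{\min}(N)$.*

**Proof.** Let $e=(0,1)\in\mathbb R^n\times\mathbb R$. The orthogonal map $Rz=2\langle e,z\rangle e-z$ preserves $\mathcal E(N)$ and its dual.

Let $(u,v)$ be proper critical. Put $r=\langle u,e\rangle>0$ and $s=\langle v,e\rangle>0$, and let $\hat e$ be the projection of $e$ onto $\Pi=\operatorname{span}\{u,v\}$. Since $(1-\lambda^2)\|\hat e\|^2=r^2+s^2-2\lambda rs$, we have

$$\langle u-\lambda v,Ru\rangle+\langle v-\lambda u,Rv\rangle=2(1-\lambda^2)(\|\hat e\|^2-1)\le0 .$$

Both terms on the left are nonnegative. Hence they vanish, and $e\in\Pi$. So $Ru$ and $v$ are unit vectors of $\Pi$ orthogonal to $u-\lambda v\neq0$. Their last coordinates are positive, which gives $Ru=v$. Thus (2) holds with $0<N(x)\le1$.

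For any pair of this form, $\lambda=(1-\|x\|^2)/(1+\|x\|^2)$, so the level is $\|x\|^{-2}$. The vector $v-\lambda u=R(u-\lambda v)$ is a positive multiple of $(-x,\|x\|^2)$. Criticality is therefore the inequality in (3), and the choice $y=x$ forces $N(x)=1$.

Finally, unit vectors of $\mathcal E(N)$ make an angle at most $\arctan(\mu_{\min}(N)^{-1/2})$ with $e$. Twice this angle is attained by (2) when $x$ maximizes $\|\cdot\|$ on $B_N$. □

We say that $x$ *generates* the pair (2). If $\mu$ is its level, we decompose each $y\in\mathbb R^n$ as

$$y=ax+h,\qquad a=\mu\langle x,y\rangle,\qquad \langle x,h\rangle=0.\tag{4}$$

Then $\|y\|^2=a^2/\mu+\|h\|^2$, and $|a|\le N(y)$ by (3).

### 2.2 Nash angular equilibria in $\mathcal E(N)$

For $\mu>1$ define a polynomial $P_\mu$ by any of the equivalent formulas

$$\begin{aligned}(\mu-1)^2P_\mu(a)&=(1-a)\,[3\mu-1+(\mu-3)a]\\&=4(\mu-1)(1-a)-(\mu-3)(1-a)^2\\&=(\mu-1)(1-a)(3+a)+2(1-a)^2\\&=2(\mu-1)(1-a^2)+(\mu+1)(1-a)^2 .\end{aligned}\tag{5}$$

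The last formula shows that $P_\mu>0$ on $[-1,1)$, that $P_\mu(a)\ge P_\mu(|a|)$, and that

$$\sup_{0\le a<1}\frac{1-a^2}{P_\mu(a)}=\frac{\mu-1}{2}.\tag{6}$$

**Lemma 2.** *Let $x$ generate a proper critical pair $(u,v)$ of $\mathcal E(N)$ of level $\mu$. The two requirements in Definition 1 ii) are equivalent to each other. They hold if $\mu\le1$. If $\mu>1$, they hold if and only if, in the notation (4),*

$$\|h\|^2\le P_\mu(a)\qquad\forall y\in B_N.\tag{7}$$

**Proof.** The map $R$ exchanges the two requirements. If $\mu\le1$, then $\lambda\le0$, and criticality gives $\langle u,w\rangle\ge\lambda\langle v,w\rangle\ge\lambda$ for every unit $w\in\mathcal E(N)$.

Let $\mu>1$ and $\sigma=1/\mu$. Unit vectors of the cone are positive multiples of $(y,1)$ with $y\in B_N$. The condition $\langle v,w\rangle\ge\lambda$ reads

$$\sqrt{1+\sigma}\,(1-a\sigma)\ge(1-\sigma)\sqrt{1+a^2\sigma+\|h\|^2}.$$

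Both sides are positive. Squaring and expanding gives

$$(1-\sigma)^2\|h\|^2\le\sigma(1-a)[3+a-\sigma(1+3a)],$$

which is (7). □

To pass from (7) to conditions on angles, we use two variants of the classical moduli of convexity and smoothness (cf. [2]). Let $c(N)$ be the largest $c\ge0$ such that

$$N(y+z)^2+N(y-z)^2\ge2N(y)^2+2c\,N(z)^2\qquad\forall y,z.\tag{8}$$

For $a\in[0,1]$, let $b_N(a)$ be the largest $b\ge0$ such that

$$N(ay+bz)^2+N(ay-bz)^2\le2\qquad\text{whenever } N(y)=N(z)=1.\tag{9}$$

Both moduli are unchanged if $N$ is replaced by $N\circ M$ with $M$ invertible. The triangle inequality and the choice $z=y$ give

$$1-a\le b_N(a)\le\sqrt{1-a^2}.\tag{10}$$

For $\mu>1$ set

$$H_N(\mu)=\sup_{0\le a<1}\frac{b_N(a)^2}{P_\mu(a)}.\tag{11}$$

The following theorem is our main result.

**Theorem 1.** *Let $N$ be any norm on $\mathbb R^n$, and let $(u,v)$ be a proper critical pair of $\mathcal E(N)$ of level $\mu>1$.*

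(a) *If $\mu\le1+2c(N)\,\mu_{\min}(N)$, then $(u,v)$ is a Nash angular equilibrium.*

(b) *If $(u,v)$ is a Nash angular equilibrium, then $H_N(\mu)\le\mu_{\min}(N)$.*

*If $N$ is quadratic, the inequalities in* (a) *and* (b) *both coincide with* (1).

**Proof.** Let $x$ generate the pair, and write $c=c(N)$ and $\mu_{\min}=\mu_{\min}(N)$. There are five steps.

*Step 1: A growth estimate at $x$.* We use a standard dyadic argument. Put

$$D(z)=N(x+z)^2-1-2\mu\langle x,z\rangle .$$

By (3), $N(x+z)\ge|1+\mu\langle x,z\rangle|$, so $D\ge0$. Applying (8) to $x+z/2$ and $z/2$ gives $D(z)\ge2D(z/2)+\frac c2N(z)^2$. By iteration, $D(z)\ge c(1-2^{-j})N(z)^2$ for all $j\geq 1$. Hence

$$D(z)\ge c\,N(z)^2\ge c\,\mu_{\min}\|z\|^2.\tag{12}$$

*Step 2: Proof of* (a). Let $y=ax+h\in B_N$ and take $z=y-x$ in (12). Since $c\,\mu_{\min}\ge(\mu-1)/2$,

$$2(1-a)\ge D(z)\ge\frac{\mu-1}{2}\left[\frac{(1-a)^2}{\mu}+\|h\|^2\right].$$

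Now $1/\mu\ge(\mu-3)/(\mu-1)^2$. The second formula in (5) therefore yields

$$\|h\|^2\le\frac{4(1-a)}{\mu-1}-\frac{(1-a)^2}{\mu}\le P_\mu(a),$$

and Lemma 2 applies.

*Step 3: The Nash property as a lower bound on $N$.* Put $k=3\mu-1$ and

$$\Gamma(a,s)=(\mu+1)|a|+(\mu-1)\sqrt{4a^2+ks}\qquad(a\in\mathbb R,\ s\ge0).$$

One has the identity

$$k(r-a)[kr+(\mu-3)a]=[kr-(\mu+1)a]^2-4(\mu-1)^2a^2 .$$

If $r>0$ and $0\le a\le r$, then $kr-(\mu+1)a\ge0$, so the identity gives

$$s\le r^2P_\mu(a/r)\iff\Gamma(a,s)\le kr.\tag{13}$$

Assume from now on that $(u,v)$ is a Nash angular equilibrium. Applying (7) to $\pm y/N(y)$ and using (13), we get

$$k\,N(y)\ge\Gamma(a,\|h\|^2)\qquad\forall y=ax+h\in\mathbb R^n.\tag{14}$$

*Step 4: An averaging inequality.* We claim that, for all $\alpha\ge0$ and $z\in\mathbb R^n$,

$$k^2\,\frac{N(\alpha x+z)^2+N(\alpha x-z)^2}{2}\ge\Gamma(\alpha,\|z\|^2)^2.\tag{15}$$

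For $z\perp x$ this is immediate from (14). The point is that orthogonality is not needed.

Write $z=\gamma x+h$ with $h\perp x$, and put $s=\|h\|^2$. Then $\|z\|^2=s+\gamma^2/\mu$. We have

$$\Gamma(a,s)^2=(5\mu^2-6\mu+5)\,a^2+k(\mu-1)^2s+2(\mu^2-1)\,|a|\sqrt{4a^2+ks}.$$

The function $a\mapsto|a|\sqrt{4a^2+ks}$ is convex. Indeed, it is even, and on $[0,\infty)$ it is a product of nonnegative nondecreasing convex functions. By (14), the left side of (15) is thus at least

$$\frac{\Gamma(\alpha+\gamma,s)^2+\Gamma(\alpha-\gamma,s)^2}{2}\ge\Gamma(\alpha,s)^2+(5\mu^2-6\mu+5)\gamma^2.\tag{16}$$

On the other hand, $s\mapsto\alpha\sqrt{4\alpha^2+ks}$ is Lipschitz on $[0,\infty)$ with constant $k/4$. Since $k<3\mu$,

$$\Gamma(\alpha,s+\gamma^2/\mu)^2-\Gamma(\alpha,s)^2\le\frac{k\gamma^2}{\mu}\left[(\mu-1)^2+\frac{\mu^2-1}{2}\right]\le\frac{9\mu^2-12\mu+3}{2}\,\gamma^2 .$$

The coefficient of $\gamma^2$ in (16) exceeds the last one by $(\mu^2+7)/2$. This proves (15).

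*Step 5: Completion of the proof.* Choose $w$ with $N(w)=1$ and $\|w\|^2=1/\mu_{\min}$. For $\alpha\in[0,1)$, take $z=b_N(\alpha)w$ in (15). By (9),

$$\Gamma\big(\alpha,\,b_N(\alpha)^2/\mu_{\min}\big)\le k .$$

By (13) with $r=1$, this means $b_N(\alpha)^2\le\mu_{\min}P_\mu(\alpha)$. Part (b) follows.

If $N$ is quadratic, the parallelogram law gives $c(N)=1$ and $b_N(a)=\sqrt{1-a^2}$. Then $H_N(\mu)=(\mu-1)/2$ by (6). □

**Remark 1.** The idea of testing the Nash property in the plane of $x$ and a longest vector $w$ of $B_N$ is taken from [8]. There $x$ and $w$ are orthogonal eigenvectors. For a general norm they need not be orthogonal, and Step 4 overcomes this.

### 2.3 Nash threshold coefficient of $\mathcal E(N)$

Define

$$\kappa(N)=\sup_{0\le a<1}\frac{b_N(a)^2}{(1-a)(3+a)}.\tag{17}$$

By (10), the quotient equals $1/3$ at $a=0$ and is at most $(1+a)/(3+a)$. Hence $1/3\le\kappa(N)\le1/2$.

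**Corollary 1.** *Every norm $N$ satisfies $\beta_{\mathcal E(N)}\ge\sqrt{\kappa(N)}$.*

**Proof.** The cone is pointed and is not a half-line, so every Nash angular equilibrium is a proper critical pair. Let $\mu$ be its level. By Lemma 1, we must show that $\mu_{\min}+1\ge\kappa(N)(\mu+1)$. This is clear if $\mu\le1$.

Let $\mu>1$ and fix $a\in[0,1)$. Denote the quotient in (17) by $\kappa$, and put $\gamma=(1+3a)/(3+a)<1$. Then

$$\frac{b_N(a)^2}{P_\mu(a)}=\kappa\,\frac{(\mu-1)^2}{\mu-\gamma}.\tag{18}$$

Since $(\mu-1)^2\ge(\mu-\gamma)(\mu-2+\gamma)$, Theorem 1(b) gives

$$\mu_{\min}\ge\kappa(\mu-2+\gamma)=\kappa(\mu+1)-\frac{8\kappa}{3+a}.$$

Finally, $8\kappa/(3+a)\le8(1+a)/(3+a)^2\le1$. It remains to take the supremum over $a$. □

## 3 Angular analysis of cones of order $p$

For $1\le p\le\infty$, let $\mathcal N_p$ be the class of norms $N$, on any $\mathbb R^n$ with $n\geq 2$, such that every two-dimensional subspace of $(\mathbb R^n,N)$ is linearly isometric to a subspace of an $L_p$ space. It contains

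$$N(y)=\|My\|_p\qquad\text{and}\qquad N(y)=\|y_1A_1+\dots+y_nA_n\|_{S_p},$$

where $M$ is any injective matrix, the matrices $A_i$ are linearly independent, and $S_p$ is the Schatten class. The second example rests on Heinävaara's theorem that, for finite $p$, the real span of two elements of $S_p$ embeds isometrically in an $L_p$ space [7, Corollary 1.5]. The class $\mathcal N_\infty$ contains all norms.

We need two norms on $\mathbb R^2$, both in $\mathcal N_p$:

$$\ell_p(s,t)=(|s|^p+|t|^p)^{1/p},\qquad m_p(s,t)=\left(\frac{|s+t|^p+|s-t|^p}{2}\right)^{1/p},$$

with the usual meaning for $p=\infty$. Set

$$(\rho_p,\,c_p)=\begin{cases}(\ell_p,\ p-1)&\text{if }1\le p\le2,\\ (m_p,\ 0)&\text{if }2<p\le\infty.\end{cases}$$

In both cases $\rho_p(s,t)\ge\sqrt{s^2+t^2}$, with equality on the axes. For $a\in[0,1]$, let $b_p(a)$ be the unique $b\ge0$ with $\rho_p(a,b)=1$. Define $H_p$ and $\kappa_p$ by (11) and (17), with $b_p$ in place of $b_N$. For instance,

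$$\kappa_p=\sup_{0\le a<1}\frac{(1-a^p)^{2/p}}{(1-a)(3+a)}\qquad(1\le p\le2).$$

### 3.1 Nash angular equilibria in cones of order $p$

Parts (a) and (b) of the next theorem determine exactly which acute Nash angles can coexist with a given maximal angle in the class $\mathcal N_p$.

**Theorem 2.** *Let $1\le p\le\infty$.*

(a) *If $N\in\mathcal N_p$ and $(u,v)$ is a proper critical pair of $\mathcal E(N)$ of level $\mu>1$, then*

$$\mu\le1+2c_p\,\mu_{\min}(N)\ \Longrightarrow\ (u,v)\text{ is a Nash angular equilibrium}\ \Longrightarrow\ H_p(\mu)\le\mu_{\min}(N).$$

(b) *Whenever $\mu>1$ and $H_p(\mu)\le\nu\le\mu$, there is $N\in\mathcal N_p$ on $\mathbb R^2$ such that $\mu_{\min}(N)=\nu$ and $\mathcal E(N)$ has a Nash angular equilibrium of level $\mu$.*

(c) *The first implication in* (a) *becomes false if $c_p$ is replaced by any larger constant.*

**Proof.** (a) We use three known inequalities for $f,g\in L_p$, due respectively to Clarkson [4], Hanner [6], and Ball, Carlen and Lieb [2]. With $p'=p/(p-1)$, they read

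$$\left(\frac{\|f+g\|_p^{p'}+\|f-g\|_p^{p'}}{2}\right)^{1/p'}\le\ell_p(\|f\|_p,\|g\|_p)\qquad(1<p\le2),$$

$$\left(\frac{\|f+g\|_p^{p}+\|f-g\|_p^{p}}{2}\right)^{1/p}\le m_p(\|f\|_p,\|g\|_p)\qquad(2\le p<\infty),$$

$$\left(\frac{\|f+g\|_p^{p}+\|f-g\|_p^{p}}{2}\right)^{2/p}\ge\|f\|_p^2+(p-1)\|g\|_p^2\qquad(1\le p\le2).\tag{19}$$

Each involves only two vectors, so it holds for $N\in\mathcal N_p$. Comparing the power means with the quadratic mean gives $b_N\ge b_p$ and $c(N)\ge c_p$. For $p\in\{1,\infty\}$ one has $b_p(a)=1-a$, and (10) suffices. Now apply Theorem 1.

The examples for (b) and (c) have the form

$$N(y)=\rho(\sqrt\mu\,y_1,\sqrt\nu\,y_2),\tag{20}$$

with $\rho\in\{\ell_p,m_p\}$. Since $\rho(s,t)\ge|s|=\rho(s,0)$, the vector $x=(\mu^{-1/2},0)$ generates a proper critical pair of level $\mu$. In (4) we have $a=\sqrt\mu\,y_1$ and $\|h\|=|y_2|$.

(b) Take $\rho=\rho_p$. Then $N(y)^2\ge\mu y_1^2+\nu y_2^2\ge\nu\|y\|^2$, with equality when $y_1=0$. So $\mu_{\min}(N)=\nu$. For $y\in B_N$,

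$$\|h\|^2\le b_p(|a|)^2/\nu\le P_\mu(|a|)\le P_\mu(a),$$

and Lemma 2 applies.

(c) Let $c'>c_p$. By (5), $P_\mu(a)/(1-a)\to4/(\mu-1)$ as $a\to1$.

Suppose first that $1<p\le2$. Take $\rho=m_p$, and let $\mu$ and $\nu>0$ satisfy

$$\mu>1+2(p-1)\nu,\qquad \nu\le(p-1)\mu.\tag{21}$$

The scalar case of (19) gives $N(y)^2\ge\nu y_2^2+(p-1)\mu y_1^2$, with equality when $y_1=0$. So $\mu_{\min}(N)=\nu$. On the boundary of $B_N$ near $x$,

$$1-a=\tfrac12(p-1)\nu\,y_2^2+o(y_2^2).$$

Hence $\|h\|^2/(1-a)$ tends to $2/((p-1)\nu)>4/(\mu-1)$, and (7) fails. The choice $\nu=p-1$, $\mu=1+2c'\nu$ satisfies (21) and gives the required counterexample.

If $p>2$, take $\rho=\ell_p$. If $p=1$, take $\rho=m_1=\ell_\infty$. In both cases let $\nu=1$ and $\mu=1+c'$. Since $B_N\subset[-1,1]^2$, we have $\mu_{\min}(N)\ge1/2$, and so $\mu\le1+2c'\mu_{\min}(N)$. However, $1-a=o(y_2^2)$ on the boundary near $x$, so (7) fails again. □

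**Remark 2.** If $1+1/\sqrt2\le p\le2$, the first inequality in (21) implies the second. For these $p$, the sufficient condition in (a) is therefore best possible for each value of $\mu_{\min}$ separately. For $1<p<1+1/\sqrt2$, we have proved this pointwise optimality only when $\mu_{\min}\le(p-1)\mu$.

### 3.2 Nash threshold coefficient of cones of order $p$

**Corollary 2.** *For every $p\in[1,\infty]$,*

$$\inf_{N\in\mathcal N_p}\beta_{\mathcal E(N)}=\sqrt{\kappa_p},$$

*and the infimum is the same if only cones in $\mathbb R^3$ are used. One has $\kappa_1=\kappa_\infty=1/3$ and $\kappa_2=1/2$, while $1/3<\kappa_p<1/2$ for all other $p$.*

**Proof.** The lower bound follows from Corollary 1 and $b_N\ge b_p$. The identity (18), written for $b_p$, gives $H_p(\mu)\le\kappa_p(\mu-1)$. We may therefore take $\nu=\kappa_p(\mu-1)$ in Theorem 2(b). The resulting cone satisfies

$$\beta_{\mathcal E(N)}^2\le\frac{\kappa_p(\mu-1)+1}{\mu+1},$$

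and the right side tends to $\kappa_p$ as $\mu\to\infty$.

The three stated values follow from $b_1(a)=b_\infty(a)=1-a$ and $b_2(a)=\sqrt{1-a^2}$. For $1<p<\infty$ one has $b_p(a)=1-o(a)$ as $a\to0$, whence $\kappa_p>1/3$.

The quotient defining $\kappa_p$ is continuous and less than $1/2$ on $[0,1)$. As $a\to1$, it tends to $0$ if $p<2$, and to $1/(2(p-1))$ if $2<p<\infty$. Thus $\kappa_p<1/2$ for $p\ne2$. □

## 4 A characterization of elliptic cones

If $N$ is quadratic, then so is $N\circ M$ for every invertible $M$, and (1) is valid for all the cones $\mathcal E(N\circ M)$. We now prove a converse for each implication separately. No smoothness or strict convexity is assumed.

### 4.1 A second order property of non-quadratic norms

Call $x\ne0$ *regular* for $N$ if there is a quadratic form $Q_x$ with

$$N(x+h)=N(x)+\langle\nabla N(x),h\rangle+\tfrac12Q_x(h)+o(\|h\|^2).$$

By Alexandrov's theorem on convex functions [5, Section 6.4], almost every point is regular. Positive multiples of regular points are regular, and $Q_x\ge0$ by convexity. A star will denote the dual norm.

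**Lemma 3.** *If $N$ is not quadratic, there are a regular point $x$ with $N(x)=1$ and a vector $h$ with $\langle\nabla N(x),h\rangle=0$ such that*

$$Q_x(h)<\min_{t\in\mathbb R}N(h+tx)^2.\tag{22}$$

The function $m$ in the proof is the antinorm of planar Minkowski geometry [10]. Related characterizations of the Euclidean plane by curvature are discussed in [1].

**Proof.** Suppose that no such $x,h$ exist. We show that $N$ is quadratic.

*Step 1: Reduction to the plane.* By Fubini's theorem, almost every pair $(w_1,w_2)$ is linearly independent and such that $w_1\cos\varphi+w_2\sin\varphi$ is regular for almost every $\varphi$. It suffices to prove that $L(s,t)=N(sw_1+tw_2)$ is quadratic for each such pair. Indeed, $N$ then satisfies the parallelogram law almost everywhere, and by continuity everywhere.

*Step 2: An integral identity.* Put $e=(\cos\varphi,\sin\varphi)$, $e'=(-\sin\varphi,\cos\varphi)$ and $\omega(\varphi)=L(e)$. Thus $\omega$ is the support function of $B_{L^*}$.

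We recall some standard facts on planar convex bodies [11]. The distribution $\omega+\omega''$ is a nonnegative measure $S$ on the circle, the surface area measure of $B_{L^*}$. Its absolutely continuous part has density $\omega+\omega''$, computed pointwise almost everywhere. Moreover,

$$\int\omega\,dS=2\operatorname{area}(B_{L^*})=\int_0^{2\pi}L^*(e')^{-2}\,d\varphi,\tag{23}$$

the second equality being the area formula in polar coordinates.

At a regular direction, set $z=e/\omega$ and $h=\omega e'-\omega'e$. Then $L(z)=1$ and $\det(z,h)=1$. The point $z+th$ has polar angle $\varphi+\delta$ with $\delta=\omega^2t+O(t^2)$. From

$$\omega(\varphi+\delta)=\omega\cos\delta+\omega'\sin\delta+\tfrac12(\omega+\omega'')\delta^2+o(\delta^2)$$

we obtain

$$L(z+th)=1+\tfrac12\chi\,t^2+o(t^2),\qquad \chi=\omega^3(\omega+\omega'').$$

The functional $\det(z,\cdot)$ has kernel $\mathbb Rz$ and dual norm

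$$m=\max_{y\in B_L}\det(z,y)=L^*(e')/\omega .$$

So the $L$-distance from $h$ to $\mathbb Rz$ is $1/m$. Our assumption gives $\chi\ge m^{-2}$, that is,

$$\omega(\omega+\omega'')\ge L^*(e')^{-2}\quad\text{almost everywhere.}$$

By (23), equality holds almost everywhere and $S$ has no singular part. Hence $S$ has a continuous density. It follows that $\omega$ is of class $C^2$ and that $\chi=m^{-2}$ everywhere.

*Step 3: A comparison of Sturm type.* Reparametrize the curve $z$ by $t$, where $dt=d\varphi/\omega^2$. Direct differentiation gives $\dot z=h$ and $\ddot z=-\chi z$. Let $\chi$ attain its minimum $\chi_0>0$ at $t_0$, and put $\psi(s)=\det(z(t_0),z(t_0+s))$. Then

$$\ddot\psi=-\chi(t_0+s)\,\psi,\qquad\psi(0)=0,\qquad\dot\psi(0)=1 .$$

Let $s_1$ be the first positive zero of $\dot\psi$, which exists by periodicity. The tangent to $B_L$ at $z(t_0+s_1)$ is parallel to $z(t_0)$, and $\psi(s_1)>0$. Therefore $\psi(s_1)=m(t_0)=\chi_0^{-1/2}$.

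The function $E=\dot\psi^2+\chi_0\psi^2$ thus satisfies $E(0)=E(s_1)=1$. On $(0,s_1)$ we have $\psi\dot\psi>0$ and $\dot E=2(\chi_0-\chi)\psi\dot\psi\le0$. This forces $\chi=\chi_0$ on $[t_0,t_0+s_1]$, and then $s_1=\pi/(2\sqrt{\chi_0})$.

Repeating the argument from $t_0+s_1$, and so on, shows that $\chi\equiv\chi_0$. Hence $z$ describes an ellipse centered at the origin, and $L$ is quadratic. □

### 4.2 Failure of the elliptic criterion for non-quadratic norms

**Theorem 3.** *Let $N$ be a non-quadratic norm on $\mathbb R^n$. For every $\mu>1$ sufficiently close to $1$, there are invertible matrices $M_1,M_2$ such that:*

(a) *$\mu<1+2\mu_{\min}(N\circ M_1)$, and $\mathcal E(N\circ M_1)$ has a proper critical pair of level $\mu$ which is not a Nash angular equilibrium;*

(b) *$\mu>1+2\mu_{\min}(N\circ M_2)$, and $\mathcal E(N\circ M_2)$ has a Nash angular equilibrium of level $\mu$.*

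**Proof.** Write $\varepsilon=\mu-1$.

*Step 1: A family of changes of variables.* Let $x,f$ satisfy $N(x)=N^*(f)=\langle f,x\rangle=1$, and let $q$ be a positive semidefinite quadratic form with kernel $\mathbb Rx$. Write $a=\langle f,y\rangle$, and choose an invertible $M$ with

$$\|M^{-1}y\|^2=a^2/\mu+q(y)/\varepsilon\qquad\forall y .$$

The map $M^{-1}$ sends $B_N$ onto $B_{N\circ M}$, and $\langle M^{-1}x,M^{-1}y\rangle=a/\mu$. By Lemma 1, $M^{-1}x$ generates a proper critical pair of $\mathcal E(N\circ M)$ of level $\mu$. By Lemma 2 and the third formula in (5), this pair is a Nash angular equilibrium if and only if

$$q(y)\le(1-a)(3+a)+\frac2\varepsilon(1-a)^2\qquad\forall y\in B_N.\tag{24}$$

Furthermore, as $\varepsilon\to0$,

$$\frac{\mu-1}{\mu_{\min}(N\circ M)}=\max_{y\in B_N}\left[\frac{\varepsilon a^2}{\mu}+q(y)\right]\longrightarrow\max_{B_N}q.\tag{25}$$

We shall use forms

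$$q(y)=\tau\langle g,y\rangle^2+\delta\sum_{i=1}^{n-1}\langle g_i,y\rangle^2,$$

where $g_1,\dots,g_{n-1}$ is a basis of $x^\perp$, the vector $g\in x^\perp$ has $N^*(g)=1$, and $\tau,\delta>0$ do not depend on $\mu$.

*Step 2: Proof of* (a). Take $x,h$ from Lemma 3, with $h$ scaled so that the right side of (22) equals $1$. Let $f=\nabla N(x)$. The Hahn–Banach theorem gives $g\in x^\perp$ with $N^*(g)=\langle g,h\rangle=1$.

Choose $\tau$ with $2Q_x(h)<\tau<2$, and then $\delta$ so small that $\max_{B_N}q<2$. By (25), $\mu<1+2\mu_{\min}(N\circ M)$ for small $\varepsilon$.

At $y=(x+th)/N(x+th)$ we have $1-a=\frac12Q_x(h)t^2+o(t^2)$. For fixed $\varepsilon$, the right side of (24) is therefore $2Q_x(h)t^2+o(t^2)$, while the left side is at least $\tau t^2+o(t^2)$. So (24) fails.

*Step 3: Proof of* (b). The dual norm $N^*$ is not quadratic either. Lemma 3, applied to $N^*$, gives a regular point $f$ with $N^*(f)=1$ and a vector $g$ orthogonal to $x=\nabla N^*(f)$ such that, after scaling $g$,

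$$Q^*_f(g)<N^*(g)^2=1 .$$

Here $Q_f^*$ is the second order form of $N^*$ at $f$. Note that $N(x)=\langle f,x\rangle=1$.

Let $w\in x^\perp$ and $C>Q^*_f(w)$. For all sufficiently small $|t|$ and all $y\in B_N$,

$$a+t\langle w,y\rangle\le N^*(f+tw)\le1+Ct^2/2 .$$

Take $t=\pm\sqrt{2(1-a)/C}$, or let $t\to0$ if $a=1$. This gives

$$\langle w,y\rangle^2\le2C(1-a)\tag{26}$$

for all $y\in B_N$ with $a$ close enough to $1$.

Apply (26) to $g$ with some $C<1$, and choose $\tau>2$ with $\tau C<2$. Apply it also to each $g_i$. For small $\delta$, we obtain $C'<4$ such that $q(y)\le C'(1-a)$ whenever $y\in B_N$ and $a$ is close to $1$. Hence there is $a_0<1$, independent of $\varepsilon$, such that (24) holds when $a\ge a_0$.

For $a<a_0$, the inequality (24) holds as soon as $2(1-a_0)^2/\varepsilon\ge\max_{B_N}q$. So the pair is a Nash angular equilibrium for small $\varepsilon$. Since $\max_{B_N}q\ge\tau>2$, the equality in (25) gives $\mu>1+2\mu_{\min}(N\circ M)$. □

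**Corollary 3.** *For a norm $N$ on $\mathbb R^n$, the following are equivalent:*

(a) *$\mathcal E(N)$ is an elliptic cone;*

(b) *for every invertible $M$, each proper critical pair of $\mathcal E(N\circ M)$ satisfying* (1) *is a Nash angular equilibrium;*

(c) *for every invertible $M$, each Nash angular equilibrium of $\mathcal E(N\circ M)$ satisfies* (1).

**Proof.** Theorem 1 and Lemma 2 show that (a) implies (b) and (c). By Theorem 3, each of (b) and (c) implies (a). □

**Remark 3.** Multiplying $q$ by a factor larger than one in Step 2 preserves the failure of (24). Multiplying it by a positive factor smaller than one in Step 3 preserves (24). By continuity, both factors can be chosen so that the maximum in (25) equals $2$.

For every non-quadratic $N$, there are thus two cones $\mathcal E(N\circ M)$ with the same maximal angle, carrying critical pairs with the same angle, of which exactly one is a Nash angular equilibrium. A gap between the two conditions of Theorem 1 is therefore unavoidable. Outside the elliptic case, these two angles and the linear invariants of the norm do not determine the Nash property.
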